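# Unequal Trial Counts in Nonparametric Maximum Likelihood: A Dichotomy Between One and Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the problem of learning a population of parameters, each individual carries $d$ coins whose biases are drawn from an unknown distribution. The learner must recover this distribution from a finite record of tosses per individual. The standard tool is the nonparametric maximum likelihood estimator (NPMLE), whose guarantees assume records of equal, or identically distributed, lengths. In this paper, we determine whether its consistency survives for arbitrary lengths. The answer depends on the dimension. For $d=1$, the NPMLE is consistent, uniformly over populations, whenever any estimator is. For every $d\ge2$, we give one population and one sequence of lengths for which every maximizer of the likelihood stays a constant Wasserstein distance from the truth. The model is correctly specified, and the NPMLE becomes consistent once the short records are discarded. Finally, we show that a weighted likelihood of *truncated* records removes the failure. It is concave, has no tuning parameter, and is minimax optimal up to logarithmic factors for every dimension and every choice of lengths.

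## 1 Introduction

In learning a population of parameters (Lord, 1969; Tian et al., 2017), we observe a limited number of binary trials from each of many individuals. We want the distribution of their success probabilities. This distribution can be learned even when no single individual is measured well, which makes the problem a basic model for empirical Bayes inference.

The usual estimator is the NPMLE of Kiefer and Wolfowitz (1956). When all $N$ records have the same length $t$ and $d=1$, it is minimax optimal in Wasserstein distance for $t$ up to a power of $N$ (Vinayak et al., 2019; Musco et al., 2025). When the lengths are i.i.d. with unbounded support, classical theory gives consistency in every dimension (Pfanzagl, 1988).

Neither theory covers a data set with a great many short records and a few long ones. Here the short records reveal only a few moments, but they dominate the likelihood. Everything else must be learned from records whose frequency may tend to zero. Bounds on the average fit to the data say nothing about such records. This leaves a basic question, which to our knowledge has been open: *is the NPMLE consistent whenever the lengths of the records allow any estimator to be?*

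**Contributions and Outline.** Section 2 fixes the setting, and Section 3 answers the question in every dimension. For $d=1$ the answer is yes, with a bound that is uniform over populations and lengths (Theorem 3.3). For $d\ge2$ the answer is no, already for a fixed population and a fixed sequence of lengths (Theorem 3.4). Section 4 gives a likelihood estimator that is consistent whenever possible in every dimension, and is within logarithmic factors of the minimax risk (Theorem 4.1). Earlier work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminaries

**Populations of Parameters.** A *profile* is a deterministic vector $\mathbf t=(t_1,\dots,t_N)$ of positive integers. Parameters $\theta_1,\dots,\theta_N$ are drawn independently from an unknown distribution $P$ on $[0,1]^d$. Record $i$ consists of $t_i$ independent tosses of each of $d$ coins, whose biases are the coordinates of $\theta_i$. Let $X_i\in\{0,\dots,t_i\}^d$ count the heads, and let $b_t(x\mid\theta)$ be the product of the $d$ binomial probabilities.

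For a measure $Q$, we write $Q(g)=\int g\,dQ$ and $Q_t(x)=\int b_t(x\mid\theta)\,dQ(\theta)$. Errors are measured by
$$W_1(P,Q)=\sup\{P(g)-Q(g): g\text{ is 1-Lipschitz}\}.$$

**Maximum Likelihood.** Let $L_i(\theta)=b_{t_i}(X_i\mid\theta)$. An NPMLE is any probability measure $\hat P$ on $[0,1]^d$ that maximizes $\sum_i\log Q(L_i)$ over $Q$. Maximizers exist by compactness. They need not be unique, and our results hold for every choice. Differentiating in the direction of a point mass gives the first-order condition (Lindsay, 1983)
$$\sum_{i=1}^N\frac{L_i(\theta)}{\hat P(L_i)}\le N\quad\text{for all }\theta.\tag{1}$$
The left side has $\hat P$-integral $N$, so equality holds $\hat P$-almost everywhere.

**Constants.** The positive constants $c$ and $C$ depend only on $d$ and may change from line to line.

## 3 Unequal Lengths in Maximum Likelihood Estimation

We first identify the profiles from which the population can be learned.

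**Definition 3.1 (Index of a profile).** The *index* $h(\mathbf t)$ is the largest integer $h$ such that at least $h$ records have length at least $h$.

**Proposition 3.2.** *For every $h$ there are populations $P_+,P_-$ and a number $c_h>0$ with the following property. On any profile of index at most $h$, every estimator has expected $W_1$ error at least $c_h$ under $P_+$ or under $P_-$.*

Thus consistency along a sequence of profiles requires $h\to\infty$. When the profiles are the prefixes of one infinite sequence, this just says that the lengths are unbounded.

### 3.1 One Coin per Individual

In dimension one, the necessary condition is also sufficient for the NPMLE.

**Theorem 3.3.** *Let $d=1$. For every profile with index $h\ge16$, every population $P$, and every NPMLE,*
$$\mathbb E\,W_1(\hat P,P)\le C\sqrt{\frac{\log\log h}{\log h}}.$$

The bound involves neither $N$ nor $\max_i t_i$. The long records may be an arbitrarily small fraction of the data, and their lengths may differ by arbitrary factors.

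### 3.2 Several Coins per Individual

Write $\theta=(p,r)$ when $d=2$. Let $U$ be uniform on the segment $[0,1]\times\{\frac12\}$. Let $A$ be uniform on the two points $(\frac12\pm\frac1{\sqrt{12}},\frac12)$. Consider
$$P=\tfrac12A+\tfrac12U,\qquad t_i=\begin{cases}j^3&\text{if }i=j^7\text{ for an integer }j\ge2,\\2&\text{otherwise.}\end{cases}\tag{2}$$
For $d>2$, set the remaining coordinates of $\theta$ to zero.

**Theorem 3.4.** *Let $d\ge2$, with the population and lengths in (2). There is a constant $c>0$ such that, as $N\to\infty$,*
$$\Pr\big(\text{every NPMLE from the first }N\text{ records has }W_1(\hat P,P)\ge c\big)\to1.$$
*If the records of length two are discarded, the NPMLE converges to $P$ in probability.*

The second coin is fair for everyone, yet its presence corrupts the estimated distribution of the first coin. The proof shows that the NPMLE puts mass at least $\frac12+c$ in a vanishing neighborhood of the two atoms of $p$, whose true mass is $\frac12$.

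Together with Theorem 4.1 below, these results give the full answer.

**Corollary 3.5.** *A sequence of profiles admits an estimator that is consistent for every population if and only if $h\to\infty$. The NPMLE is consistent for every population along every such sequence if and only if $d=1$.*

### 3.3 Discussion

The same mechanism explains both theorems. In condition (1), the records of length at most $J$ contribute a polynomial of degree at most $J$ in each coordinate. For the long records, this polynomial acts as a *price* for placing mass at $\theta$.

In (2), a long record drawn from $U$ is isolated by its first coordinate. It receives mass of its own, and the likelihood gains if that mass follows the noise in the second coin. The short records detect the resulting spread and raise the price away from the line $r=\frac12$. Records drawn from $A$ share their mass and cannot be overfitted in this way. Atoms therefore become cheaper than diffuse mass. Since $A$ and $U$ agree on moments up to order two, the short records do not oppose a transfer from $U$ to $A$.

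On an interval, the price has at most $J$ monotone pieces. Mass can then be rearranged between nearby quantiles of $P$ at almost no cost, so overfitting cannot distort the weights in this way.

## 4 Truncating Records in Maximum Likelihood Estimation

The failure comes from letting the number of short records set the price of mass. We remove it by fixing the weight of each resolution in advance.

For $k\ge0$, let $N_k$ be the number of records of length at least $4^k$. For each such record, let $X_i^{(k)}$ count the heads in its first $4^k$ trials. If only $X_i$ was stored, sample $4^k$ of the trials of each coin without replacement. The *truncated-likelihood estimator* is
$$\tilde P\in\operatorname*{arg\,max}_Q\ \sum_{k:\,N_k\ge1}\frac{4^{-k}}{N_k}\sum_{i:\,t_i\ge4^k}\log Q_{4^k}\big(X_i^{(k)}\big).\tag{3}$$
This is again a concave mixture likelihood. Its error is governed by
$$\rho(\mathbf t)=\max_{k\ge0}\ 2^{-k}\min\Big\{1,\sqrt{2^{kd}/N_k}\Big\},$$
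where the minimum equals $1$ if $N_k=0$.

**Theorem 4.1.** *For every $d$ and every profile, $\rho\le h^{-1/\max\{d,2\}}$, and*
$$\frac{c\,\rho}{\log(2N)}\ \le\ \inf_{\hat Q}\sup_P\mathbb E\,W_1(\hat Q,P)\ \le\ \sup_P\mathbb E\,W_1(\tilde P,P)\ \le\ C\rho\,\log^{(d+6)/4}(2/\rho).$$

In particular, (3) is uniformly consistent whenever $h\to\infty$.

**Example 4.2.** For the lengths in (2) and $d=2$, the index is of order $N^{1/7}$. The estimator (3) therefore has error $O(N^{-1/14}\log^2N)$, on the same data on which the NPMLE has constant error.

## 5 Conclusions and Future Works

We determined the dimensions in which the NPMLE is consistent for every learnable sequence of record lengths: only $d=1$. In higher dimension, adding correctly specified short records can destroy consistency, and a weighted likelihood of truncated records restores it.

Two questions remain. First, we do not claim that the rate in Theorem 3.3 is sharp, and we do not know whether the one-dimensional NPMLE attains the minimax rate on every profile. Second, Theorem 3.4 is asymptotic and its proof gives a very small constant, so it does not measure the size of the effect at practical sample sizes.

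## A Related Works

The closest results concern equal lengths. Tian et al. (2017) introduced moment estimators, including for several coins per individual. Vinayak et al. (2019) proved that the one-dimensional NPMLE is minimax optimal for $t\le N^{2/9-\epsilon}$, and Musco et al. (2025) extended this to $t\le N^{1/4-\epsilon}$. The passage from the fit of the counts to $W_1$ through Bernstein polynomials, which we use in Lemma B.8, is the strategy of Vinayak et al.

For unequal lengths, Lee and Kennedy (2026) obtain minimax rates for pointwise estimation of a smooth mixing density, in terms of an effective sample size at each polynomial degree. Our $N_k$ play a similar role. The choice of lengths under a budget is studied in arXiv:2612.50815. Peng et al. (2026) use the binomial NPMLE with individual-specific counts and defer its analysis. For Gaussian noise, Soloff et al. (2025) analyze the multivariate heteroscedastic NPMLE with covariances bounded above and below. That assumption excludes the diverging precisions considered here.

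Neyman and Scott (1948) showed that fitting one parameter per individual can make maximum likelihood inconsistent, and the NPMLE is the classical remedy. Theorem 3.4 shows that a related effect can reappear inside the NPMLE. Other nonparametric MLEs fail when continuous quantities are observed exactly (Maathuis and Wellner, 2008), whereas all our observations are discrete. The price in Lemma B.3 is analogous to the Lagrange multiplier term of empirical likelihood (Qin and Lawless, 1994).

Normalizing each depth by the number of records that reach it, as in (3), is used by Poiani et al. (2023) for truncated trajectories in policy evaluation. Lemma B.7 follows the bracketing method of Wong and Shen (1995).

## B Proofs and Derivations

### B.1 Common Tools

Let $f_i=L_i/\max_\theta L_i$, and let $\pi_i=f_i\hat P/\hat P(f_i)$ be the posterior of record $i$ under $\hat P$. Put $\varphi(p)=\arcsin\sqrt p$, and call $|\varphi(p)-\varphi(p')|$ the *angular distance*.

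**Lemma B.1.** *For one coin, let $f_x(p)=b_t(x\mid p)/b_t(x\mid x/t)$.*

1. *The function $f_x$ is unimodal, and $-\log f_x(p)\ge t\max\{2(x/t-p)^2,\ (\varphi(x/t)-\varphi(p))^2\}$.*
2. *If $X\sim\mathrm{Bin}(t,p)$, then $\Pr(f_X(p)<s)\le2s$ for all $s>0$.*
3. *The sum of $b_t(x\mid x/t)$ over the $x$ with $\varphi(x/t)$ in an interval of length $s$ is at most $2+4s\sqrt t$.*

*Proof.* We have $-\log f_x(p)=t\,\mathrm{kl}(x/t,p)$, which is convex in $p$. The first bound in item 1 is Pinsker's inequality. For the second, Jensen's inequality gives
$$\mathrm{kl}(a,p)\ge-2\log\big(\sqrt{ap}+\sqrt{(1-a)(1-p)}\big)=-2\log\cos(\varphi(a)-\varphi(p)),$$
and $-2\log\cos u\ge u^2$. Item 2 is the two-sided Chernoff bound.

For item 3 and $0<x<t$, Stirling's formula and $\varphi'(p)=1/(2\sqrt{p(1-p)})$ give
$$b_t(x\mid x/t)\le\sqrt{\frac{t}{x(t-x)}}\le2\sqrt t\,\Big[\varphi\Big(\frac{x+1}t\Big)-\varphi\Big(\frac{x-1}t\Big)\Big].$$
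Bound the first and last terms of the sum by one, and telescope the others. ∎

**Lemma B.2.** *Let $F_1,\dots,F_n:[0,1]\to[0,B]$ be independent random functions, each with finitely many possible realizations, whose superlevel sets are intervals. Then*
$$\mathbb E\sup_\theta\Big|\sum_i\big(F_i(\theta)-\mathbb EF_i(\theta)\big)\Big|\le8B\sqrt n.$$

*Proof.* Symmetrization bounds the left side by $2\,\mathbb E\sup_\theta|\sum_i\epsilon_iF_i(\theta)|$, with independent random signs $\epsilon_i$. Write $F_i=\int_0^B\mathbf 1\{F_i>s\}\,ds$. The indicator of an interval is a difference of indicators of two right half-lines. For any $n$ right half-lines, ordering them by inclusion bounds the supremum by the maximal absolute value of a simple random walk. By Doob's inequality, its expectation is at most $2\sqrt n$. ∎

Fix $J\ge1$. Call a record *short* if $t_i\le J$ and *long* otherwise, and suppose there are $n\ge1$ long records. Let $m_t$ be the number of records of length $t$, and let $e_t$ be the empirical law of their counts. Define
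$$v=\frac1n\sum_{\rm long}\frac{f_i}{\hat P(f_i)},\qquad w=1-\frac1n\sum_{\rm short}\Big(\frac{L_i}{\hat P(L_i)}-1\Big),$$
$$\Xi=\sum_{t\le J}m_t\,\mathrm{KL}(e_t\|P_t),\qquad\Gamma=\sum_{t\le J}m_t\,\mathrm{KL}(e_t\|\hat P_t).$$

**Lemma B.3 (The price of mass).** *The function $w$ is a polynomial of degree at most $J$ in each coordinate. It satisfies $0\le v\le w$ everywhere, and $v=w$ holds $\hat P$-almost everywhere. Moreover,*
$$P(w)\le1+\frac{\Xi-\Gamma}n,\qquad\mathbb E\,\Xi\le J(J+1)^d.$$

*Proof.* The relations between $v$ and $w$ restate (1). Since $u-1\ge\log u$,
$$n\,(1-P(w))\ge\sum_{\rm short}\log\frac{P(L_i)}{\hat P(L_i)}=\Gamma-\Xi.$$
Finally, $\mathrm{KL}\le\chi^2$ and $\mathbb E[m_t\chi^2(e_t\|P_t)]\le(t+1)^d$. ∎

**Proof of Proposition 3.2.** Let $\Lambda$ be the Legendre polynomial of degree $h+1$ on $[0,1]$, scaled so that $\|\Lambda\|_\infty=1$. Let $P_\pm$ have density $1\pm\frac12\Lambda$, evaluated at the first coordinate. Records of length at most $h$ have the same law under both populations. There are at most $h$ other records, and each has likelihood ratio in $[\frac13,3]$. The two laws of the data therefore have common mass at least $3^{-h}$. By the triangle inequality, the two risks sum to at least $3^{-h}W_1(P_+,P_-)>0$. ∎

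### B.2 One Coin per Individual

We may assume that $h$ exceeds a large absolute constant. Take $J=\lfloor\log h\rfloor$, so that $n\ge h$. In this subsection $i$ ranges over the long records. Put
$$\ell=\log n\ge J,\qquad\eta=\frac{\log\ell}{\ell},\qquad K=\lceil\ell^4\rceil,\qquad\sigma_i=2\sqrt{\ell/t_i}.$$
By Lemma B.1, $f_i<n^{-4}$ at angular distance more than $\sigma_i$ from $X_i/t_i$. Also, whatever the true bias, $X_i/t_i$ is within angular distance $\sigma_i$ of it, except with probability $2n^{-4}$.

**Quantile blocks.** Write $\theta_i=F^{-1}(u_i)$, where the $u_i$ are independent and uniform, and $F^{-1}$ is the quantile function of $P$, with $F^{-1}(0)=0$. Cut $[0,1)$ into $M$ equal *blocks*. The *hull* of block $j$ is $I_j=[c_{j-1},c_j]$, where $c_j=F^{-1}(j/M)$. We write $I_j^\circ=(c_{j-1},c_j)$. A block is *narrow* for record $i$ if its hull has angular length at most $2\sigma_i$, and *wide* otherwise.

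Let $a(M)$ be the fraction of narrow blocks, averaged over $i$. Sub-blocks of narrow blocks are narrow, so $a(K^s)\in[0,1]$ is nondecreasing in $s$. Apply the pigeonhole principle to the increments $a(K^{2s})-a(K^{2s-2})$ for $1\le s\le\ell/(8\log K)$. We obtain a deterministic $M=K^{2s-1}$ with
$$K\le M\le n^{1/4},\qquad a(MK)-a(M/K)\le C\eta.\tag{4}$$
Call the blocks of the partitions into $M/K$, $M$ and $MK$ parts *coarse*, *middle* and *fine*. From now on, $I_j$ and $c_j$ refer to middle blocks.

Record $i$ is *dense* if $P(f_i)\ge\ell^2/M$. It is *sparse* if $u_i$ lies in a middle block $j$ with $1<j<M$ and all of the following hold:

- blocks $j-1$ and $j+1$ are wide for $i$;
- $\theta_i$ is at angular distance more than $2\sigma_i$ from both ends of $I_j$;
- $f_i(\theta_i)\ge1/n$.

For a sparse record, $f_i<n^{-4}$ outside $I_j^\circ$. Since $P(I_j^\circ)\le1/M$, a sparse record is not dense.

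**Lemma B.4.** *The expected fraction of long records that are neither dense nor sparse is at most $C\eta$.*

*Proof.* Fix $i$, and first consider a narrow coarse block. The outcomes $x$ with $x/t_i$ within angular distance $\sigma_i$ of its hull occupy an angular interval of length at most $4\sigma_i$. Each non-dense outcome has probability
$$P(f_x)\,b_{t_i}(x\mid x/t_i)\le(\ell^2/M)\,b_{t_i}(x\mid x/t_i).$$
By item 3 of Lemma B.1, the non-dense outcomes in that interval have total probability at most $C\ell^{5/2}/M$. There are $M/K$ coarse blocks. Hence the probability that the coarse block of $u_i$ is narrow and $i$ is not dense is at most $C\ell^{5/2}/K+2n^{-4}\le C/\ell$.

Next, let $E_i$ be the set of points whose coarse block is wide and whose fine block is narrow. By (4), its measure $|E_i|$ is at most $C\eta$ on average over $i$. Except with probability $4/K+4|E_i|+2/n$, the following hold:

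- the points $u_i\pm1/M$ lie in the coarse block of $u_i$;
- the points $u_i\pm1/(MK)$ lie in the middle block of $u_i$;
- none of these four points lies in $E_i$;
- $f_i(\theta_i)\ge1/n$.

Suppose also that the coarse block of $u_i$ is wide. Then the fine blocks of all four points are wide. The first two make the neighboring middle blocks wide. The last two separate $\theta_i$ from the ends of $I_j$ by more than $2\sigma_i$. So $i$ is sparse. ∎

Define
$$s_i(\theta)=\begin{cases}f_i(\theta)/P(f_i)&\text{if }i\text{ is dense},\\M\,\mathbf 1\{\theta\in I_j^\circ\}&\text{if }i\text{ is sparse, in block }j,\\0&\text{otherwise.}\end{cases}$$
These functions are independent, are bounded by $M$, and have intervals as superlevel sets. They do not depend on $\hat P$.

**Lemma B.5.** *With probability at least $1-C/\ell$, there is a set $G$ of dense or sparse records, containing all but $Cn/\ell$ of those records, such that*
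$$\frac1n\sum_{i\in G}\frac1{\hat P(s_i)}\le1+\frac C\ell.$$

*Proof.* We work on the event that $\Xi\le n/\ell$ and that each middle block contains at most $2n/M$ of the $u_i$. By Markov's inequality and the Chernoff bound, it has the stated probability. On this event, Lemma B.3 gives $P(w)\le1+1/\ell$.

Partition $[0,1]$ into at most $J$ intervals on which $w$ is monotone, and fix a direction of monotonicity on each. *Keep* block $j$ if $1<j<M$ and $c_{j-2},c_{j+1}$ lie in the same interval. At most $3J$ blocks are not kept.

For a kept $j$, let $j'=j+1$ if the direction on its interval is increasing, and $j'=j-1$ otherwise. The hull $I_{j'}$ lies in the same interval, so $j\mapsto j'$ is injective. Moreover,
$$\max_{I_j}w\le\min_{I_{j'}}w\le M\int_{(j'-1)/M}^{j'/M}w(F^{-1}(u))\,du.\tag{5}$$

Let $\nu_j=\hat P(\cdot\mid I_j^\circ)$ when $\hat P(I_j^\circ)>0$, and let $\nu_j$ be any probability measure on $I_j$ otherwise. Set $\nu=\frac1M\sum_{j\text{ kept}}\nu_j$. Summing (5) and using $0\le v\le w$ gives
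$$\frac1n\sum_i\frac{\nu(f_i)}{\hat P(f_i)}=\nu(v)\le\nu(w)\le P(w)\le1+\frac1\ell.\tag{6}$$

Let $G$ consist of the dense records and the sparse records in kept blocks. This omits at most $6Jn/M\le Cn/\ell$ sparse records. By (6), it suffices to show that
$$\frac{\nu(f_i)}{\hat P(f_i)}\ge\frac{1-5/\ell}{\hat P(s_i)}\qquad\text{for }i\in G.\tag{7}$$

Suppose that $i$ is dense. The oscillations of the unimodal function $f_i$ over the hulls sum to at most $2$. Hence
$$\nu(f_i)\ge P(f_i)-\frac{3J+2}M\ge\Big(1-\frac5\ell\Big)P(f_i),$$
which is (7).

Suppose that $i$ is sparse, in a kept block $j$. By (5), $w(\theta_i)\le MP(w)\le2M$. From $v(\theta_i)\le w(\theta_i)$ we get
$$\hat P(f_i)\ge\frac{f_i(\theta_i)}{2Mn}\ge n^{-3}.$$
Since $f_i<n^{-4}$ outside $I_j^\circ$, it follows that $\pi_i(I_j^\circ)\ge1-1/n$. In particular $\hat P(I_j^\circ)>0$, and
$$\frac{\nu(f_i)}{\hat P(f_i)}\ge\frac{\pi_i(I_j^\circ)}{M\hat P(I_j^\circ)}\ge\frac{1-1/n}{\hat P(s_i)}.\qquad∎$$

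Now fix a $\lambda$-Lipschitz function $g:[0,1]\to[0,2]$, with $\lambda\le1$. Let $g_i=g(X_i/t_i)$ if $i$ is dense, $g_i=\min_{I_j}g$ if $i$ is sparse in block $j$, and $g_i=0$ otherwise.

**Lemma B.6.** *For every $i$ and every $\theta\in[0,1]$,*
$$\mathbb E[g_i^2s_i(\theta)]\le g(\theta)^2+2\lambda/\sqrt J+8n^{-4}.$$

*Proof.* The ratio $f_x(\theta)/P(f_x)$ equals $b_{t_i}(x\mid\theta)/P_{t_i}(x)$. So the dense case contributes
$$\sum_{x\text{ dense}}b_{t_i}(x\mid\theta)\,g(x/t_i)^2\le g(\theta)^2+2\lambda/\sqrt J.$$
Here we used that $g^2$ is $4\lambda$-Lipschitz and that a binomial proportion has standard deviation at most $1/(2\sqrt{t_i})$.

The sparse case contributes nothing unless $\theta\in I_j^\circ$ for some $j$ whose two neighbors are wide for $i$. Such a $j$ is unique, and the contribution is then at most $g(\theta)^2$.

In that situation, consider any $x$ with $x/t_i$ within angular distance $\sigma_i$ of $\theta$. We have $f_x<n^{-4}$ outside $(c_{j-2},c_{j+1})$. Thus $P(f_x)\le3/M+n^{-4}$, and $x$ is not dense. The dense contribution is then at most $4\cdot2n^{-4}$. ∎

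**Proof of Theorem 3.3.** Take $\lambda=\sqrt\eta$ and $g=1+\lambda\psi$, where $\psi$ is 1-Lipschitz with $\psi(0)=0$. Let
$$\xi_\psi=\sup_\theta\frac1n\Big|\sum_i\big(g_i^2s_i(\theta)-\mathbb E[g_i^2s_i(\theta)]\big)\Big|+\frac2n\Big|\sum_i(g_i-\mathbb Eg_i)\Big|.$$
By Lemma B.2 and $M\le n^{1/4}$, we have $\mathbb E\xi_\psi\le Cn^{-1/4}$.

The hull of the block containing $u_i$ has expected Euclidean length at most $1/M$, and $\mathbb E|X_i/t_i-\theta_i|\le1/(2\sqrt J)$. With Lemma B.4, this gives
$$\frac1n\sum_i\mathbb Eg_i\ge P(g)-\frac\lambda{2\sqrt J}-C\eta.$$

On the event of Lemma B.5, average the inequality
$$2g_i\le g_i^2\hat P(s_i)+1/\hat P(s_i)$$
over $i\in G$, with normalization $1/n$. Using Lemmas B.5 and B.6 and the previous display, we obtain
$$2P(g)\le\hat P(g^2)+1+3\lambda/\sqrt J+C\eta+\xi_\psi.$$
Substituting $g=1+\lambda\psi$ and using $|\psi|\le1$ yields
$$P(\psi)-\hat P(\psi)\le C\sqrt\eta+C/\sqrt J+\xi_\psi/(2\lambda).$$

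The functions $\psi$ have an $\ell^{-1/2}$-net in the supremum norm of size $e^{C\sqrt\ell}$. The expected maximum of $\xi_\psi/\lambda$ over this net is at most $Ce^{C\sqrt\ell}n^{-1/4}/\lambda\le C\sqrt\eta$. Off the event of Lemma B.5 we use $W_1\le1$. Therefore
$$\mathbb E\,W_1(\hat P,P)\le C\big(\sqrt\eta+J^{-1/2}\big).$$
The claim follows from $n\ge h$ and $J=\lfloor\log h\rfloor$. ∎

### B.3 Several Coins per Individual

**Proof of Theorem 3.4.** First let $d=2$, and apply Lemma B.3 with $J=2$. There are $n=\lfloor N^{1/7}\rfloor-1$ long records. The longest has length $T=(n+1)^3$. The number $m$ of short records satisfies $m/(nT^2)\to1$.

All statements below hold on events of probability tending to one. Neither these events nor the $o(1)$ terms depend on which maximizer is chosen.

Write $\theta_i=(p_i,\frac12)$ and $\epsilon=n^{-1.2}$. Call a long record *regular* if $t_i\ge n^{2.7}$. All but at most $n^{0.9}$ long records are regular. By Hoeffding's inequality, every regular record has $|X_{i,1}/t_i-p_i|\le\epsilon$. Lemma B.1 then gives
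$$f_i(p,r)\le e^{-2n^{0.3}}\quad\text{whenever }|p-p_i|\ge2\epsilon.\tag{8}$$
Evaluating (1) at the maximizer of $f_i$ shows that $\hat P(f_i)\ge1/N$. So, uniformly over regular records,
$$\pi_i\big(|p-p_i|\ge2\epsilon\big)=o(1).\tag{9}$$

*Step 1: the misfit on the short records controls the price.* Let
$$\Delta=T\,\|e_2-\hat P_2\|_1,\qquad z=\sqrt T\,(r-\tfrac12).$$
Pinsker's inequality gives $\Gamma\ge m\Delta^2/(2T^2)$, and $\Xi$ is bounded in probability. By Lemma B.3,
$$0\le P(w)\le1-\Delta^2/3+o(1).\tag{10}$$
In particular $\Delta\le2$. Also $\|e_2-P_2\|_1\le\sqrt{2\Xi/m}=o(1/T)$.

All nine values of $P_2$ are at least $1/12$, so those of $\hat P_2$ are at least $1/13$. We can write
$$w(\theta)=1-\frac mn\sum_xb_2(x\mid\theta)\,\frac{e_2(x)-\hat P_2(x)}{\hat P_2(x)},$$
and therefore
$$|\partial_r^2w|\le C\,\frac mn\cdot\frac\Delta T\le CT\Delta.\tag{11}$$

The quantity $(r-\frac12)^2$ is the mean of the statistic that equals $\frac14$ when two tosses of the second coin agree and $-\frac14$ otherwise. It vanishes under $P$. Hence
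$$\hat P(z^2)\le T\,\|\hat P_2-P_2\|_1\le\Delta+o(1).$$

The function $w(\cdot,\frac12)$ is a nonnegative quadratic. Under both $A$ and $U$, the coordinate $p$ has mean $\frac12$ and variance $\frac1{12}$. Consequently,
$$A(w)=U(w)=P(w).\tag{12}$$
By (10) and the equivalence of norms on quadratics, $w(p,\frac12)\le C$ for all $p$. Since $w$ is nonnegative and quadratic in $r$, (11) gives
$$w(p,r)\le w(p,r)+w(p,1-r)\le C(1+z^2).$$
By Lemma B.3, $\frac1n\sum_{\rm long}\pi_i=w\hat P$. Therefore
$$\frac1n\sum_{\rm long}\pi_i(|z|>1)\le C\hat P(z^2)\le C\Delta+o(1).\tag{13}$$

*Step 2: the misfit is bounded away from zero.* Call a long record *exposed* if all of the following hold:

- $t_i\ge T/8$;
- $\theta_i$ was drawn from $U$;
- $|X_{i,2}-t_i/2|\ge2\sqrt T$;
- no other long record $i'$ has $|p_{i'}-p_i|\le4\epsilon$.

By the central limit theorem and independence, a fraction of the long records bounded away from zero satisfies the first three conditions. The expected number of records drawn from $U$ that violate the fourth is at most $8\epsilon n^2=o(n)$. So at least $\kappa n$ records are exposed, for an absolute constant $\kappa>0$.

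Write $\partial_r^2f_i=f_i\,H_i(r)$, where
$$H_i(r)=\frac{(X_{i,2}-t_ir)^2}{r^2(1-r)^2}-\frac{X_{i,2}}{r^2}-\frac{t_i-X_{i,2}}{(1-r)^2}.$$
For $|z|\le1$ and large $n$, every long record has $H_i\ge-5T$. An exposed record has $|X_{i,2}-t_ir|\ge\sqrt T$, so its $H_i$ is at least $16T-5T=11T$.

The polynomial $w-v$ is nonnegative and vanishes $\hat P$-almost everywhere. At any of its zeros with $|z|\le1$, the coordinate $r$ is interior, so $\partial_r^2v\le\partial_r^2w$. Integrate this inequality against $\hat P$ over
$$S=\{|z|\le1\}\cap\bigcup_{i\text{ exposed}}\{|p-p_i|<2\epsilon\}.$$
By (11), we get
$$\frac1n\sum_{\rm long}\int_SH_i\,d\pi_i\le CT\Delta.$$

We bound the left side from below. By (9) and (13), the exposed records contribute at least $11T(\kappa-C\Delta-o(1))$. For any other regular record, the strip $\{|p-p_i|<2\epsilon\}$ misses $S$, so $\pi_i(S)=o(1)$ by (9). There are $o(n)$ irregular records. The records that are not exposed thus contribute at least $-o(T)$.

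It follows that $11\kappa\le C\Delta+o(1)$. By (10) and (12), there is an absolute constant $c_0\in(0,\frac12)$ such that
$$\frac1n\sum_{\rm long}\frac{A(f_i)}{\hat P(f_i)}=A(v)\le A(w)\le1-c_0.\tag{14}$$

*Step 3: the atoms receive too much mass.* Let $G$ be the set of regular records that were drawn from $A$ and satisfy $|X_{i,1}/t_i-p_i|\le\epsilon$ and $f_i(\theta_i)\ge n^{-1/4}$. Applying item 2 of Lemma B.1 to each coin shows that $|G|/n\to\frac12$.

The random functions $s_i=\mathbf 1\{i\in G\}\,f_i/A(f_i)$ are independent and bounded by $2n^{1/4}$. For every $\theta$,
$$\mathbb Es_i(\theta)\le\frac12\sum_xA_{t_i}(x)\,\frac{b_{t_i}(x\mid\theta)}{A_{t_i}(x)}=\frac12.$$
By Markov's inequality for polynomials, $f_i$ is $2T^2$-Lipschitz in each coordinate. Hoeffding's inequality and a union bound over a grid of size polynomial in $n$ therefore give
$$\sup_\theta\frac1n\sum_is_i(\theta)\le\frac12+o(1).$$

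Let $V$ be the set of $\theta$ whose first coordinate is within $2\epsilon$ of $\frac12\pm\frac1{\sqrt{12}}$. By (8), the $s_i$ are uniformly $o(1)$ outside $V$. Integrating against $\hat P$,
$$\frac1n\sum_{i\in G}\frac{\hat P(f_i)}{A(f_i)}\le\frac12\hat P(V)+o(1).$$
Combining this with (14) by the Cauchy–Schwarz inequality,
$$\frac14-o(1)\le\Big(\frac{|G|}n\Big)^2\le(1-c_0)\Big(\frac12\hat P(V)+o(1)\Big).$$
So $\hat P(V)\ge(1+c_0)/2$ for large $N$.

Take $\delta=c_0/4$ and the 1-Lipschitz function
$$g(\theta)=\Big(\delta-\mathrm{dist}\big(p,\{\tfrac12\pm\tfrac1{\sqrt{12}}\}\big)\Big)_+.$$
Then $P(g)=\delta/2+\delta^2$, while $\hat P(g)\ge(\delta-2\epsilon)(1+c_0)/2$. Hence $W_1(\hat P,P)\ge c_0^2/16-o(1)$.

*Step 4: higher dimensions.* For $d>2$, the extra coins show only tails. Setting their biases to zero cannot decrease any $L_i$. So the marginal of any NPMLE on the first two coordinates is an NPMLE for the two-dimensional data. Taking a marginal does not increase $W_1$, and the lower bound follows.

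*Step 5: discarding the short records.* In this case equality in (1) gives $\hat P=\frac1n\sum_i\pi_i$. The argument for (9) applies to every coordinate, so each regular $\pi_i$ is within $o(1)$ of $\delta_{\theta_i}$ in $W_1$. Thus $\hat P$ is within $o(1)$ of the empirical law of the $n$ parameters, which converges to $P$. ∎

### B.4 Truncated Likelihood

For $N_k\ge1$ and $\tau=4^k$, define
$$Z_k=\sup_Q\Big\{\sum_{i:\,t_i\ge\tau}\log\frac{Q_\tau(X_i^{(k)})}{P_\tau(X_i^{(k)})}+\frac{N_k}4\|Q_\tau-P_\tau\|_1^2\Big\}.$$

**Lemma B.7.** $\ \mathbb EZ_k\le C\min\big\{(k+1)N_k,\ 2^{kd}\log^{d/2+1}(2N_k4^k)\big\}$.

*Proof.* The first bound follows from $Q_\tau\le1$, since the entropy of $P_\tau$ is at most $d\log(\tau+1)$.

For the second, consider one coin and expand $b_\tau(x\mid\sin^2u)=\sum_{j\in\mathbb Z}a_{x,j}e^{2\mathrm iju}$. For real $u$ and $y$,
$$\sum_x\big|b_\tau\big(x\mid\sin^2(u+\mathrm iy)\big)\big|=\cosh(2y)^\tau\le e^{2\tau y^2}.$$
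Shifting the contour in the Fourier integral by $|j|/(2\tau)$ gives $\sum_x|a_{x,j}|\le e^{-j^2/(2\tau)}$. For $j\in\mathbb Z^d$, let $\chi_j(\theta)$ be the product over coordinates $a$ of $\cos(2j_a\varphi(\theta_a))$. Then
$$\|Q_\tau-Q'_\tau\|_1\le\sum_{j\in\mathbb Z^d}e^{-|j|^2/(2\tau)}\,|Q(\chi_j)-Q'(\chi_j)|.$$

Put $\epsilon=N_k^{-2}(\tau+1)^{-d}$ and $\ell=\log(2N_k\tau)$. The frequencies with $\|j\|_\infty>C\sqrt{\tau\ell}$ contribute at most $\epsilon/2$. Discretizing the other moments yields an $\epsilon$-net $\mathcal N$ of the laws $Q_\tau$ in $\|\cdot\|_1$, with $\log|\mathcal N|\le C(\tau\ell)^{d/2}\ell$.

If $Q'_\tau\in\mathcal N$ is within $\epsilon$ of $Q_\tau$, then $Q_\tau\le Q'_\tau+\epsilon$ pointwise. Hence $Z_k\le1+\max_{\mathcal N}Y(Q')$, where
$$Y(Q')=\sum_i\log\frac{Q'_\tau(X_i^{(k)})+\epsilon}{P_\tau(X_i^{(k)})}+\frac{N_k}4\|Q'_\tau-P_\tau\|_1^2.$$
Comparing the Hellinger and total variation distances gives
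$$\sum_x\sqrt{(Q'_\tau(x)+\epsilon)P_\tau(x)}\le1-\frac18\|Q'_\tau-P_\tau\|_1^2+\frac1{N_k}.$$
By independence, $\mathbb Ee^{Y(Q')/2}\le e$. Therefore $\mathbb EZ_k\le3+2\log|\mathcal N|$. ∎

**Lemma B.8.** *For all $P$, $Q$ and integers $K\ge0$,*
$$W_1(P,Q)\le C2^{-K}+C\sum_{k=1}^K2^{-k}\|P_{4^k}-Q_{4^k}\|_1.$$

*Proof.* Let $B_\tau q(p)=\sum_xq(x/\tau)\,b_\tau(x\mid p)$ be the one-dimensional Bernstein operator. It maps polynomials of degree at most $J$ to polynomials of degree at most $J$. For such a polynomial,
$$\|B_\tau q-q\|_\infty\le\frac1\tau\|p(1-p)q''\|_\infty\le\frac{2J^2}\tau\|q\|_\infty.$$
The first step is Taylor's formula, using $\frac{|y-u|}{u(1-u)}\le\frac{|y-p|}{p(1-p)}$ for $u$ between $p$ and $y$. For the second, put $s=2p-1=\cos\alpha$, so that $p(1-p)q''=\partial_\alpha^2q+s\,\partial_sq$. Each term is at most $J^2\|q\|_\infty$ in absolute value, by the inequalities of Bernstein and Markov.

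For $\tau=4^k$ and $J=2^{k-1}$, the operator $B_\tau$ thus has an inverse of norm at most $2$ on these polynomials. Apply it in each coordinate. Every polynomial $q$ of degree at most $2^{k-1}$ in each coordinate then satisfies
$$|P(q)-Q(q)|\le2^d\|q\|_\infty\|P_{4^k}-Q_{4^k}\|_1.$$

By Jackson's theorem (DeVore and Lorentz, 1993), applied in each coordinate, a 1-Lipschitz function is within $C2^{-k}$ of such a polynomial $q_k$. It is also within $C$ of a constant $q_0$. Apply the last display to $q_k-q_{k-1}$ and sum over $k\le K$. ∎

**Proof of Theorem 4.1.**

*The bound on $\rho$.* Let $D=\max\{d,2\}$. The terms of $\rho$ with $2^k>h^{1/D}$ are at most $h^{-1/D}$. The other terms have $4^k\le h$, so $N_k\ge h$, and they are at most $2^{k(D/2-1)}h^{-1/2}\le h^{-1/D}$.

*Upper bound.* We may assume $\rho<1$. The objective (3) is at least as large at $\tilde P$ as at $P$, so
$$\sum_{k:\,N_k\ge1}4^{-k}\|\tilde P_{4^k}-P_{4^k}\|_1^2\le4\sum_{k:\,N_k\ge1}4^{-k}\frac{Z_k}{N_k}.\tag{15}$$

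Let $\ell=\log(2/\rho)$, and let $K\le C\ell$ be the largest $k$ with $2^{-k}>\rho$. By the first bound of Lemma B.7, the levels $k>K$ contribute at most $C\rho^2\ell$ to the expectation of the right side of (15).

For $k\le K$, the definition of $\rho$ gives $N_k\ge2^{k(d-2)}/\rho^2\ge1$. The function $x\mapsto\log^{d/2+1}(2x4^k)/x$ is nonincreasing on $[1,\infty)$ up to a constant factor. By the second bound of Lemma B.7, each such level contributes at most $C\rho^2\ell^{d/2+1}$.

So (15) has expectation at most $C\rho^2\ell^{d/2+2}$. Lemma B.8 and the Cauchy–Schwarz inequality give
$$\mathbb E\,W_1(\tilde P,P)\le C\rho+C\sqrt K\,\rho\,\ell^{d/4+1}\le C\rho\,\ell^{(d+6)/4}.$$

*Lower bound.* Fix $k$, and set
$$\delta=2^{-k}/16,\qquad m=\lceil\log_2(16N)\rceil,\qquad a=\tfrac12\min\big\{1,\sqrt{2^{kd}/N_k}\big\}.$$
Tile $[\frac14,\frac34]^d$ by $(4\delta)^{-d}$ cubes of side $2\delta$. The sign of the Chebyshev polynomial of the second kind of degree $m$ is orthogonal on $[-1,1]$ to all polynomials of lower degree (DeVore and Lorentz, 1993). Let $\psi_R$ be this sign function, rescaled to the first coordinate of the cube $R$ and set to zero outside $R$. For a sign vector $\omega$, let $P^\omega$ have density $1+a\sum_R\omega_R\psi_R$.

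Each cube splits into $m+1$ slabs on which $\psi_R$ is constant. On cubes where $\omega$ and $\omega'$ differ, take as test function $\omega_R\psi_R$ times the distance to the boundary of the slab, and take zero elsewhere. This function is 1-Lipschitz. The squared widths of the slabs of one cube sum to at least $4\delta^2/(m+1)$. Hence
$$W_1(P^\omega,P^{\omega'})\ge\frac{c\,a\,\delta^{d+1}}m\,\#\{R:\omega_R\ne\omega'_R\}.\tag{16}$$

Now let $\omega$ and $\omega'$ differ in one cube. Then $\mathrm{KL}(P^\omega\|P^{\omega'})\le8a^2(2\delta)^d\le a^22^{-kd}$. The $N_k$ records of length at least $4^k$ therefore have joint divergence at most $\frac14$, and total variation distance at most $1/\sqrt8$.

Consider a record of length $t<4^k$. For complex $\zeta$ within $2\delta$ of the first coordinate of the center of the cube, the one-coin probabilities satisfy
$$\sum_x|b_t(x\mid\zeta)|=(|\zeta|+|1-\zeta|)^t\le\big(1+5(2\delta)^2\big)^t\le2.$$
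By Cauchy's estimate, on the cube the vector $b_t(\cdot\mid p)$ is within $2^{2-m}$ in $\|\cdot\|_1$ of a polynomial in $p$ of degree less than $m$. That polynomial is annihilated by $\psi_R$. So all records of length less than $4^k$ together contribute total variation at most $N2^{1-m}\le\frac18$.

Neighboring hypotheses are thus within total variation $\frac12$. Assouad's lemma (Tsybakov, 2009) then bounds the minimax risk below by one eighth of the number of cubes times the separation per cube in (16). This is at least $ca\delta/m$. Maximizing over $k$ gives $c\rho/\log(2N)$. ∎
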